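# Convergence of off-policy TD(0) with spline features for every discount factor

Claude

*Autonomous unpublished manuscript*

## Abstract

We study unmodified off-policy TD(0) with linear function approximation for Markov chains on a lattice, such as queueing networks. Guarantees that hold for arbitrary features force the discount factor down as the sampling process moves away from the chain under evaluation. We show that this trade-off disappears for local features, such as B-splines of any degree. If the spacing of the features is below a fixed fraction of a drift length, which measures how slowly the two processes vary, then the algorithm converges with probability one for every discount factor. The fraction does not depend on the number of states, the mixing times, or the range of the ratio of the two stationary distributions. Neither chain has to be reversible, and the limit satisfies an error bound in every state, however rarely that state is sampled. The condition is sharp up to a constant, and for birth–death chains with linear splines we find the exact stability threshold. In this regime the mean update matrix is in general not negative definite. We construct a diagonal Lyapunov function for it by proving a Harnack inequality for the projected balance equations.

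## 1 Introduction

Temporal-difference (TD) learning [17] estimates the expected discounted reward of a Markov chain from sampled transitions. With linear function approximation it converges if the states are sampled from the chain under evaluation [22]. If they are sampled from another chain, the iterates can diverge [4], and the fixed point can be arbitrarily worse than the best available approximation [11, 2].

Overmars, Goseling and Boucherie [15] proposed to keep the standard algorithm and exploit the structure of the chain. For two reversible chains whose transition ratios differ by at most a factor $c$, they prove convergence if $\gamma<2/(c+1)$. In terms of the horizon $h=\gamma/(1-\gamma)$ this reads $(c-1)h<2$, so any mismatch rules out long horizons. They ask whether reversibility can be dropped, and they remark that particular features may do better. We show that for local features the horizon can be removed from the condition altogether. Its place is taken by the spacing $m$ of the features.

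The analyses in [22, 15] establish that the mean update matrix $A$ is negative definite. Off-policy, this property generally fails when $\gamma$ is close to one (Remark 2). We prove instead that $DA$ is negative definite for a positive diagonal matrix $D$ that does not depend on $\gamma$. In the tabular case this is classical, and $D$ contains the ratios of the two stationary distributions. With overlapping features the diagonal of $D$ must solve a projected version of the balance equations. These equations have coefficients of both signs, so Perron–Frobenius theory does not give a positive solution.

Our main contribution is that a positive, slowly varying solution nevertheless exists, uniformly in the size of the state space. As a result, off-policy TD(0) converges for every $\gamma$ once $m$ is a small fraction of the drift length defined in Section 2. Detailed balance is replaced by an approximate local balance condition, which also covers Jackson networks. We further bound the error of the limit in the maximum norm. For birth–death chains with linear splines, the exact condition for stability over all such chains and all discount factors is $(c-1)(m-1)\le 1$.

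Most earlier remedies change the algorithm, by gradient corrections [18] or by reweighting the samples [19, 10, 24]. Conditions on the features have also been studied. State aggregation is stable for every discount factor [21], and so are certain features computed from the transition matrix [7]. Interpolation is stable when the update is replaced by an averaging scheme [9, 20], which is a different algorithm from TD(0). Mou and Zhu [13] use ellipticity to bound the approximation error for diffusions under their stationary distribution.

Our methods come from the theory of elliptic equations. Schatz [16] showed that Galerkin approximations of non-coercive problems are accurate on fine enough meshes, where the required fineness depends on the global problem. Hölder estimates for finite elements are known under a discrete maximum principle [1, 6], which our features need not satisfy. A Harnack inequality without that principle is known for linear elements and the Laplacian [12]. We combine the div–curl argument of Murat and Tartar [14] with the compactness method of Avellaneda and Lin [3].

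Section 2 describes the model and Section 3 states the main results. Section 4 treats weighted lattices, Jackson networks and birth–death chains. Section 5 concludes, and the proofs are in the appendices.

## 2 Model formulation

We use the sampling model of [15]. The *original chain* has finite state space $\mathcal S$ and transition matrix $P=(p_{ij})$. For a reward vector $r$ and $\gamma\in(0,1)$, its value function is $V=(I-\gamma P)^{-1}r$. The *perturbed chain* $\hat S_t$ is any irreducible and aperiodic chain on $\mathcal S$. Its stationary distribution is the row vector $\hat q$, and $\hat Q=\operatorname{diag}(\hat q)$.

We approximate $V$ by $V_w=\Phi w=\sum_k w_k\phi_k$, and write $\phi(i)$ for the vector of features of state $i$. At time $t$ a successor $S_t'$ of $\hat S_t$ is drawn from $P$, independently of everything else given $\hat S_t$. The update is

$$
w_{t+1}=w_t+\alpha_t\big(r(\hat S_t)+\gamma V_{w_t}(S'_t)-V_{w_t}(\hat S_t)\big)\phi(\hat S_t). \tag{1}
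$$

The step sizes are positive and nonincreasing, with $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$. In steady state the mean update direction is $Aw+b$, where

$$
A=\Phi^T\hat Q(\gamma P-I)\Phi,\qquad b=\Phi^T\hat Qr .
$$

The projected Bellman error $\operatorname{PBE}(w)$, taken with respect to $\hat q$, is zero exactly when $Aw+b=0$. We call $A$ negative definite (n.d.) if $x^TAx<0$ for all $x\ne0$. We use the finite-state case of [22, Theorem 2], which derives from [5].

**Theorem 1.** *Let $X_t$ be a finite, irreducible and aperiodic Markov chain, and let $w_{t+1}=w_t+\alpha_t(A(X_t)w_t+b(X_t))$ with step sizes as above. Let $A$ and $b$ be the steady-state means of $A(X_t)$ and $b(X_t)$. If $A$ is n.d., then $w_t\to-A^{-1}b$ with probability 1.*

This applies to (1) with $X_t=(\hat S_t,S_t')$. The conclusion also holds if $DA$ is n.d. for some positive diagonal $D$. Indeed, $D^{1/2}w_t$ follows a recursion of the same form, whose mean matrix $D^{-1/2}(DA)D^{-1/2}$ is n.d.

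Next we specify the chains. A *region* is a box $\prod_{a=1}^d\{0,\dots,N_a\}$ or a simplex $\{x\in\mathbb Z^d:0\le x_1\le\dots\le x_d\le N\}$. The positive integers $N_a$ and $N$ are its sides. We write $|\cdot|$ for the maximum norm on $\mathbb Z^d$, and call two points *neighbours* if they differ by a unit vector. A *circulation* is a nonnegative matrix whose $i$th row sum equals its $i$th column sum for each $i$.

Let $\mathcal S$ be a region and fix an integer $\Lambda\ge2$. We say that $(P,\hat q)$ has *drift length* $\ell\ge1$ if the following hold.

- **(C1)** We have $p_{ij}=0$ for $|i-j|>\Lambda$. Each neighbour of a state can be reached from it in at most $\Lambda$ transitions, each of probability at least $1/\Lambda$.
- **(C2)** There are circulations $F^s$, $s\in\mathcal S$, with $F^s$ supported on states within distance $\Lambda$ of $s$, whose sum $F$ satisfies $F_{ij}\le\hat q_ip_{ij}\le(1+1/\ell)F_{ij}$.
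- **(C3)** We have $\hat q_i\le\Lambda\hat q_j$ whenever $|i-j|\le\ell$.

If the perturbed chain is reversible, the condition on transition ratios in [15] is equivalent to

$$
\hat q_ip_{ij}\le c\,\hat q_jp_{ji}\qquad\text{for all } i,j. \tag{2}
$$

For $c\le1+1/\ell$ this gives (C2), with $F_{ij}=\min\{\hat q_ip_{ij},\hat q_jp_{ji}\}$ split into cycles of length at most two. Condition (C2) also allows longer cycles.

Finally, let $m\ge1$ be an integer that does not exceed any side of $\mathcal S$. Let the features be indexed by a region $\mathcal K\subset\mathbb Z^d$, and put $\mathcal S_k=\{i\in\mathcal S:|i-mk|\le\Lambda m\}$. The features are *local with spacing $m$* if the following hold.

- **(F1)** They are nonnegative and sum to one, and $\phi_k$ vanishes outside $\mathcal S_k$.
- **(F2)** We have $|\phi_k(i)-\phi_k(j)|\le\Lambda|i-j|/m$.
- **(F3)** We have $w_k^2\le\Lambda m^{-d}\sum_{i\in\mathcal S_k}V_w(i)^2$ for all $w$ and $k$.

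Two standard families satisfy these conditions, with $\Lambda$ depending only on $d$ and the degree $p\ge1$. The first consists of the tensor-product B-splines with knot spacing $m\ge p$, on a box whose sides are multiples of $m$. The second is the continuous Bernstein–Bézier basis on the Freudenthal triangulation with mesh $pm$, on a simplex whose side is a multiple of $pm$.

Only (F3) needs comment. On one cell, the active features are linearly independent polynomials, and the lattice points of the cell determine such a polynomial. The normalised Gram matrix over these points is therefore positive definite for each $m$. As $m\to\infty$ it converges to the positive definite Gram matrix of integrals.

## 3 Main results

Throughout this section $(P,\hat q)$ has drift length $\ell$ and the features are local with spacing $m$.

**Theorem 2.** *There is an $\varepsilon>0$, depending only on $d$ and $\Lambda$, such that the following holds if*

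$$
m\le\varepsilon\ell. \tag{3}
$$

*For every $\gamma\in(0,1)$, every reward vector and every $w_0$, the iterates (1) converge with probability 1 to the unique $w^*$ with $\operatorname{PBE}(w^*)=0$.*

The next result bounds the error of the limit. For $y\in\mathbb R^{\mathcal S}$, let $\|\nabla y\|_\infty$ be the largest value of $|y_i-y_j|$ over neighbours $i,j$.

**Theorem 3.** *There are $\varepsilon>0$ and $C$, depending only on $d$ and $\Lambda$, such that under (3), with $h=\gamma/(1-\gamma)$,*

$$
\|V_{w^*}-V\|_\infty\le C\min_w\Big\{\|V_w-V\|_\infty+\Big(\sqrt h+\frac h\ell\Big)\|\nabla(V_w-V)\|_\infty\Big\}.
$$

In particular, the error is at most a constant times $(1-\gamma)^{-1}\min_w\|V_w-V\|_\infty$. This covers states whose sampling probability is exponentially small in the diameter of $\mathcal S$.

**Remark 1.** Condition (3) is sharp up to the value of $\varepsilon$. For every $\ell\ge1$ and $m>2\ell+1$, Appendix E gives an example, with $d=1$ and $\Lambda$ an absolute constant, in which $A$ has a positive eigenvalue for $\gamma$ close to one.

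**Remark 2.** Theorem 2 cannot be proved by showing that $A$ is n.d. Suppose that $A$ is n.d. for all $\gamma<1$, and let $A_1=\Phi^T\hat Q(P-I)\Phi$. Then $x^TA_1x\le0$ for all $x$, and $A_1\mathbf 1=0$. Hence $\mathbf 1^TA_1=0$, that is, $\hat qP\Phi=\hat q\Phi$. Splines reproduce linear functions, so for them the mean drift of $P$ under $\hat q$ would have to vanish. This already fails for a finite M/M/1 queue sampled from one with any other load.

The proof of Theorem 2 rests on two lemmas. For $w\in\mathbb R^{\mathcal K}$, let $[w]_k$ be the difference between the largest and smallest $w_l$ with $|l-k|\le3\Lambda$. We look for a vector $\pi$ such that

$$
\pi^T\Phi^T\hat Q(P-I)\Phi=0,\qquad \pi_k>0\ \text{ and }\ [\pi]_k\le\delta\pi_k\ \text{ for all }k. \tag{4}
$$

**Lemma 1.** *There is a $\delta_0>0$, depending only on $d$ and $\Lambda$, with the following property. If $m\le\delta_0\ell$ and $\pi$ satisfies (4) with $\delta=\delta_0$, then $\operatorname{diag}(\pi)A$ is n.d. for every $\gamma\in(0,1)$.*

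**Lemma 2.** *There is an $\varepsilon>0$, depending only on $d$ and $\Lambda$, such that under (3) some $\pi$ satisfies (4) with $\delta=\delta_0$.*

The equation in (4) says that the measure $\hat q_i(\Phi\pi)_i$ satisfies the balance equations of $P$ when they are tested against the features. Thus $\Phi\pi$ is an estimate of the stationary density ratio, of the kind computed in [10, 23]. Here it serves only in the analysis, and the algorithm does not compute it.

## 4 Applications

### 4.1 Random walk on a weighted lattice

Let $\mathcal S$ be a box, with arbitrary numbers $a_{ij}=a_{ji}\in[1,\bar a]$ on pairs of neighbours. Let $W$ and $\hat W$ be any two functions that change by at most $\zeta\le1/8$ between neighbours. The original and perturbed chains are the lazy random walks with edge weights

$$
a_{ij}e^{-(W_i+W_j)/2}\qquad\text{and}\qquad a_{ij}e^{-(\hat W_i+\hat W_j)/2}.
$$

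Up to normalisation and a factor $e^{\pm\zeta/2}$, their stationary probabilities are $e^{-W_i}\sum_ja_{ij}$ and $e^{-\hat W_i}\sum_ja_{ij}$. Hence (2) holds with $c=e^{4\zeta}\le1+8\zeta$, and (C1)–(C3) hold with $\ell=1/(8\zeta)$.

TD(0) with B-splines therefore converges for every $\gamma$ once $m\zeta$ is below a constant that depends only on $d$, $\bar a$ and the degree. The functions $W$ and $\hat W$ may have many wells, in unrelated places. The mixing times and the range of the density ratio can then be exponential in the side of the box.

### 4.2 Jackson networks

Consider $d$ single-server stations, where arrivals are lost when $N$ jobs are present. Let station $0$ be the outside. Write $\mu_0$ for the arrival rate and $\mu_1,\dots,\mu_d$ for the service rates, scaled to sum to one. Let $(\theta_{ab})_{a,b=0}^d$ be an irreducible routing matrix.

Let $e_a$ be the unit vectors and put $e_0=0$. For each state $s$ with fewer than $N$ jobs and each $a\ne b$, the uniformised chain moves from $s+e_a$ to $s+e_b$ with probability $\mu_a\theta_{ab}$. Let $\lambda=\lambda\theta$ with $\lambda_0=\mu_0$, so that the loads are $\rho_a=\lambda_a/\mu_a$. This chain is in general not reversible. Partial sums of the queue lengths identify its state space with a simplex, on which we use the Bernstein–Bézier features.

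**Corollary 1.** *Suppose that $|\log\rho_a|\le\zeta$ and $|\log(\hat q_{s+e_a}/\hat q_s)|\le\zeta$ for all $a$ and $s$. There is an $\varepsilon'>0$, depending only on $d$, the degree and the smallest positive $\mu_a\theta_{ab}$, such that for $m\zeta\le\varepsilon'$ the conclusions of Theorems 2 and 3 hold with $\ell=1/(8\zeta)$.*

*Proof.* Take $\varepsilon'\le1/8$. Neighbours differ in the position of one job, so (C1) follows from the irreducibility of $\theta$. Let $F^s$ carry flow $e^{-2\zeta}\hat q_s\lambda_a\theta_{ab}$ from $s+e_a$ to $s+e_b$ for $a\ne b$. This is a circulation by the traffic equations, and it remains one when we add the self-loop flow $\hat q_sp_{ss}$. The sampled flow $\hat q_{s+e_a}\mu_a\theta_{ab}$ exceeds that of $F^s$ by a factor in $[1,e^{4\zeta}]$, which gives (C2). Condition (C3) holds with factor $e^{2d\ell\zeta}=e^{d/4}$. ∎

For example, the perturbed chain may be a second Jackson network with different routing and loads in $[e^{-\zeta},e^\zeta]$. It may be underloaded while the original network is overloaded. The condition involves neither $N$ nor $\gamma$.

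### 4.3 One-dimensional random walk

For linear splines in one dimension we can dispense with (C3) and with lower bounds on the transition probabilities, and we obtain the exact constant.

**Theorem 4.** *Let $P$ be an irreducible birth–death chain on $\{0,\dots,N\}$, and suppose that (2) holds. Let the features be the hat functions on integer knots $0=x_0<\dots<x_J=N$ with $x_j-x_{j-1}\le m$. If*

$$
(c-1)(m-1)\le1, \tag{5}
$$

*then for every $\gamma\in(0,1)$ the iterates (1) converge with probability 1 to the unique $w^*$ with $\operatorname{PBE}(w^*)=0$.*

*For every $c$ and $m$ that violate (5), there is such an instance, with both chains reversible, in which $A$ has a positive eigenvalue for all $\gamma$ close to one.*

In the latter case the mean dynamics $\dot w=Aw+b$ diverge from almost every starting point. For comparison, take $c=1.1$. The bound of [15] allows arbitrary features and $\gamma<20/21$. Theorem 4 allows every $\gamma$, with knots up to 11 states apart.

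## 5 Conclusion and discussion

For local features on a lattice, off-policy TD(0) is stable when the sampling mismatch is small across the support of each feature. The mismatch may accumulate without bound over the horizon and over the state space. The reason is that the projected balance equations, although not those of a Markov chain, satisfy a Harnack inequality on scales larger than the feature spacing.

The constants in Theorems 2 and 3 come from a compactness argument and are not explicit. For queueing networks, these theorems should therefore be read as heavy-traffic results. Theorem 4 has no such restriction. We do not know whether (C3) can be removed for general local features.

Two further questions remain open. Overlapping tilings are linearly dependent and violate (F3), so tile coding needs a separate argument. For Q-learning the original chain changes with the iterate, and so does the Lyapunov function of Lemma 1.

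## Appendix A: Proof of Lemma 1

In Appendices A–D, $C$ denotes constants that depend only on $d$ and $\Lambda$. We put $T=\ell/m$ and assume that $T$ exceeds a suitable such constant. Products of vectors are componentwise, and $|w|_k=\max\{|w_l|:|l-k|\le3\Lambda\}$.

We handle boundaries by folding. The reflections in the bounding hyperplanes of a region generate a group $\mathcal G$ of isometries of $(\mathbb Z^d,|\cdot|)$, and each point is fixed by at most $2^dd!$ of its elements. The orbit of $x$ meets the region in a single point $\sigma(x)$. It is found by reflecting each coordinate into its range and, for a simplex, sorting the coordinates. The map $\sigma$ does not increase distances and sends neighbours to neighbours. In particular, any lattice path folds into a path within the region.

For $v,w\in\mathbb R^{\mathcal K}$ put $g=\Phi v$ and $f=\Phi w$, and define

$$
\begin{aligned}
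M(v,w)&=m^{-d}\sum_i\hat q_ig_if_i,\\
E(v,w)&=m^{2-d}\sum_s\sum_{i,j}F^s_{ij}\,g_i(f_i-f_j),\\
H(v,w)&=m^{2-d}\sum_i\sum_j(\hat q_ip_{ij}-F_{ij})\,g_i(f_i-f_j).
\end{aligned}
$$

With $\beta=m^2(1-\gamma)/\gamma$ and $B=\beta M+E+H$, we have

$$
-v^TAw=\gamma m^{d-2}B(v,w). \tag{6}
$$

Assign each state to an index $k$ whose feature is positive at that state. Restricting the outer sums to the states assigned to $k$ defines forms $M_k$, $E_k$ and $H_k$, which sum to $M$, $E$ and $H$. They involve only indices within distance $3\Lambda$ of $k$.

Let $\omega_k=\max_{i\in\mathcal S_k}\hat q_i$. By (C3), $\hat q_i$ is comparable to $\omega_k$ when $|i-mk|\le Cm$, and

$$
\omega_k\le C\omega_l\qquad\text{if }|k-l|\le T. \tag{7}
$$

**Lemma 3.** *We have $M_k(w,w)\ge0$ and $E_k(w,w)\ge0$. Moreover,*

$$
\begin{gathered}
|M_k(v,w)|\le C\omega_k|v|_k|w|_k,\qquad |E_k(v,w)|\le C\omega_k[v]_k[w]_k,\\
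|H_k(v,w)|\le CT^{-1}\omega_k|v|_k[w]_k,
\end{gathered}\tag{8}
$$

*and*

$$
\omega_k|w|_k^2\le C\sum_{|l-k|\le C}M_l(w,w),\qquad \omega_k[w]_k^2\le C\sum_{|l-k|\le C}E_l(w,w). \tag{9}
$$

*Finally, $M(v,\mathbf 1)=\sum_k\mu_kv_k$ with $\omega_k/C\le\mu_k\le C\omega_k$.*

*Proof.* At most $Cm^d$ states are assigned to $k$. For the states involved, (F1) gives $|f_i|\le|w|_k$, and (F1) and (F2) give

$$
|f_i-f_j|=\Big|\sum_l(w_l-w_k)\big(\phi_l(i)-\phi_l(j)\big)\Big|\le C[w]_k|i-j|/m.
$$

Since $F^s$ is a circulation, $g_i$ may be replaced by $g_i-g_s$ in its term of $E$. For the same reason,

$$
\sum_{i,j}F^s_{ij}f_i(f_i-f_j)=\tfrac12\sum_{i,j}F^s_{ij}(f_i-f_j)^2.
$$

Together with $0\le\hat q_ip_{ij}-F_{ij}\le\hat q_ip_{ij}/\ell$, these facts give (8) and the nonnegativity.

The first part of (9) follows from (F3). For the second, apply (F3) to $w-a\mathbf 1$ for any constant $a$. This gives

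$$
[w]_k^2\le Cm^{-d}\sum_{|i-mk|\le4\Lambda m}(f_i-a)^2 .
$$

Choose $a$ as in the Poincaré inequality for $f\circ\sigma$ on the lattice cube of radius $5\Lambda m$ about a point of $\mathcal S_k$. Folding has bounded multiplicity on this cube, because the sides of $\mathcal S$ are at least $m$. Thus $[w]_k^2\le Cm^{2-d}\sum(f_i-f_j)^2$, where the sum is over neighbours in $\mathcal S$ within distance $Cm$ of $mk$.

Now replace each pair of neighbours by its path from (C1). Each transition is used by at most $C$ paths and carries flow $F_{ij}\ge\omega_k/C$. This proves (9).

The last claim follows from $\mu_k=m^{-d}\sum_i\hat q_i\phi_k(i)$, the inequalities $\phi_k^2\le\phi_k\le1$, and (F3) applied to a unit vector. ∎

*Proof of Lemma 1.* For later use we consider $G=E+tH$ with any $t\in[0,1]$. Suppose that $G(\pi,\cdot)=0$, $\pi>0$ and $[\pi]_k\le\delta_0\pi_k$ for all $k$. For $t=1$ this is (4).

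Since $G(\pi,w^2)=0$,

$$
G(\pi w,w)=\sum_k\Big(G_k(\pi w,w)-\tfrac12G_k(\pi,w^2)\Big).
$$

Fix $k$ and let $z=w-w_k\mathbf 1$. Because $G_k(\cdot,\mathbf 1)=0$, the $k$th term is unchanged when $w$ is replaced by $z$. As $|z|_k\le[w]_k$, the bounds (8) show that this term is at least

$$
\pi_kE_k(w,w)-C(\delta_0+T^{-1})\pi_k\omega_k[w]_k^2 .
$$

Likewise, $M_k(\pi w,w)\ge\pi_kM_k(w,w)-C\delta_0\pi_k\omega_k|w|_k^2$.

The values of $\pi$ at indices a bounded distance apart are comparable. We may therefore sum over $k$ and apply (9). For small $\delta_0$ and $T\ge1/\delta_0$ we obtain

$$
G(\pi w,w)\ge\frac1C\sum_k\pi_k\omega_k[w]_k^2,\qquad M(\pi w,w)\ge\frac1C\sum_k\pi_k\omega_k|w|_k^2. \tag{10}
$$

For $t=1$, (6) and (10) give $w^T\operatorname{diag}(\pi)Aw<0$ for all $w\ne0$. ∎

## Appendix B: A Harnack inequality

In this section we show that on large scales the form $E$ behaves like a scalar elliptic operator. We use the De Giorgi–Nash–Moser estimates, in the form that follows from [8, Theorems 8.17, 8.18 and 8.24] by covering.

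**Theorem 5.** *Let $\Omega'$ be a closed cube inside an open cube $\Omega\subset\mathbb R^d$. Let $\Gamma(x)$ be a measurable field of symmetric matrices with eigenvalues in $[1/C,C]$. Let $U\in H^1_{\mathrm{loc}}(\Omega)$ be a weak solution of $-\operatorname{div}(\Gamma\nabla U)=f$, with $f$ bounded.*

1. *If $f=0$, then $U$ has Hölder norm at most $C'\|U\|_{L^2(\Omega)}$ on $\Omega'$.*
2. *If $U\ge0$ and $f\ge0$, then $\sup_{\Omega'}U\le C'(\inf_{\Omega'}U+\|f\|_\infty)$ and $\int_{\Omega'}U\le C'\inf_{\Omega'}U$.*

*The Hölder exponent and $C'$ depend only on $C$, $d$ and the two cubes.*

Let $\mathcal E=\sum_{k\in\mathbb Z^d}\mathcal E_k$, where $\mathcal E_k$ is a bilinear form that involves only points within distance $3\Lambda$ of $k$ and satisfies $\mathcal E_k(v,v)\ge0$. Put $\square_R=\{k\in\mathbb Z^d:|k|\le R\}$. We call $u$ an *$(a_1,a_2,a_3)$-solution on $\square_R$* if two conditions hold. First, for $k\in\square_R$ and all $v,w$,

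$$
|\mathcal E_k(v,w)|\le C[v]_k[w]_k,\qquad [u]_k^2\le C\sum_{|l-k|\le C}\mathcal E_l(u,u). \tag{11}
$$

Second, for all $v$ supported in $\square_R$,

$$
|\mathcal E(v,u)|\le\sum_k\big(a_1[v]_k+a_2|v|_k+a_3[u]_k|v|_k\big). \tag{12}
$$

These conditions are preserved by adding a constant to $u$ and by passing to a subcube.

**Lemma 4.** *Consider a sequence of such solutions $u$, whose forms and parameters may vary along the sequence. Suppose that $R\to\infty$, $a_1R\to0$ and $a_3R\to0$. Suppose also that $a_2R^2$ and the mean of $u^2$ over $\square_R$ stay bounded.*

*Then, along a subsequence, $u(\lfloor Rx\rfloor)$ converges in $L^2_{\mathrm{loc}}((-1,1)^d)$ to some $U\in H^1_{\mathrm{loc}}$, and $R[u]_{\lfloor Rx\rfloor}$ is bounded in $L^2_{\mathrm{loc}}$. Moreover,*

$$
R^{2-d}\mathcal E(\psi(\cdot/R),u)\to\int\nabla\psi\cdot\Gamma\nabla U\qquad\text{for all }\psi\in C_c^\infty((-1,1)^d).
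$$

*Here $\Gamma$ is as in Theorem 5, with bounds that depend only on $d$, $\Lambda$ and the constant in (11).*

*Proof.* We identify a smooth function $\psi$ with the vector $\psi_k=\psi(k/R)$. Sums and integrals run over a fixed compact neighbourhood of the support of $\psi$. The constants in $O(\cdot)$ may depend on $\psi$ and on the sequence.

*Energy bound.* Take $v=\psi^2u$ in (12). Near $k$ we write $v=\psi_k^2u+(\psi^2-\psi_k^2)u$. The second part is $O\big((|\psi_k|/R+1/R^2)|u|_k\big)$. Let

$$
Y^2=R^{2-d}\sum_k\psi_k^2[u]_k^2 .
$$

We have $[u]_k\le2|u|_k$ and $\sum_k|u|_k^2=O(R^d)$. With the Cauchy–Schwarz inequality, (11) and (12) then give

$$
R^{2-d}\sum_k\psi_k^2\,\mathcal E_k(u,u)=O(Y+1).
$$

For $|l-k|\le C$ we have $\psi_k^2\le2\psi_l^2+O(R^{-2})$, so the second part of (11) gives $Y^2=O(Y+1)$. Hence $R[u]_{\lfloor Rx\rfloor}$ is bounded in $L^2_{\mathrm{loc}}$. The rescaled multilinear interpolants of $u$ are therefore bounded in $H^1_{\mathrm{loc}}$, and Rellich's theorem provides $U$.

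*Flux.* Let $\lambda_a(l)=l_a$ be the coordinate functions. Define a vector field $J_R(x)$ with components $R\,\mathcal E_k(\lambda_a,u)$, where $k=\lfloor Rx\rfloor$. By (11), $\|J_R(x)\|\le CR[u]_k$. Along a subsequence $J_R$ thus converges weakly in $L^2_{\mathrm{loc}}$ to some $J$. For smooth $\chi$, Taylor's formula gives

$$
R^2\mathcal E_k(\chi,u)=\nabla\chi(k/R)\cdot J_R(k/R)+O_\chi([u]_k). \tag{13}
$$

Summing over $k$ shows that $R^{2-d}\mathcal E(\psi,u)\to\int\nabla\psi\cdot J$.

*Limit of the energy.* Take $v=\psi\,(u-\chi)$. Then

$$
\mathcal E_k(v,u)=\psi_k\mathcal E_k(u,u)-\psi_k\mathcal E_k(\chi,u)+O\big(R^{-1}|u-\chi|_k[u]_k\big).
$$

After multiplication by $R^{2-d}$, the terms of (12) with $a_1$ and $a_3$ tend to zero. The term with $a_2$ is asymptotically $O(\|U-\chi\|_{L^2})$. With (13) we find

$$
\limsup\Big|R^{2-d}\sum_k\psi_k\mathcal E_k(u,u)-\int\psi\,\nabla\chi\cdot J\Big|=O\big(\|U-\chi\|_{L^2}\big),
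$$

where the constant does not depend on $\chi$. Letting $\chi\to U$ in $H^1$ shows that

$$
R^{2-d}\sum_k\psi_k\mathcal E_k(u,u)\to\int\psi\,J\cdot\nabla U .
$$

*Ellipticity.* Put $\xi=\nabla U$. For $\psi\ge0$, weak lower semicontinuity and (11) give

$$
\int\psi\,\big(\|J\|^2+\|\xi\|^2\big)\le C\liminf R^{2-d}\sum_k\psi_k[u]_k^2\le C\int\psi\,J\cdot\xi .
$$

Thus $\|J\|^2+\|\xi\|^2\le C\,J\cdot\xi$ almost everywhere. Set $\Gamma=I$ where $\xi=0$, and elsewhere set

$$
\Gamma=I-\frac{\xi\xi^T}{\|\xi\|^2}+\frac{JJ^T}{J\cdot\xi}.
$$

Then $\Gamma\xi=J$. The displayed matrix is positive semidefinite, its trace is at most $d-1+C$, and its determinant is $J\cdot\xi/\|\xi\|^2\ge1/C$. Its eigenvalues are therefore bounded above and away from zero. ∎

**Lemma 5.** *There is a $\nu>0$ such that every $(a_1,a_2,a_3)$-solution on $\square_R$ with $a_3R\le1$ satisfies*

$$
|u_k-u_l|\le C\,(|k-l|/R)^\nu Z\qquad\text{for }k,l\in\square_{R/2},
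$$

*where $Z=\max_{\square_R}|u|+a_1R+a_2R^2$.*

*Proof.* Fix $k\in\square_{R/2}$. For $\rho\le R/2$, let $X(\rho)$ be the standard deviation of $u$ over the cube of radius $\rho$ about $k$. We claim that there are constants $\theta,\eta\in(0,1/4)$ such that $X(\theta\rho)\le X(\rho)/2$ whenever

$$
\rho\ge1/\eta,\qquad a_3\rho\le\eta,\qquad a_1\rho+a_2\rho^2\le\eta X(\rho).
$$

Fix $\theta$ and suppose that no $\eta$ works. Take counterexamples with $\eta\to0$, normalised to have mean zero and $X(\rho)=1$. By Lemma 4, a subsequence converges to a solution of $\operatorname{div}(\Gamma\nabla U)=0$ with $\|U\|_{L^2}\le C$. Its standard deviation over $[-\theta,\theta]^d$ is at least $1/2$. For small $\theta$ this contradicts part 1 of Theorem 5, which proves the claim.

We always have $X(\theta\rho)\le CX(\rho)$. So if only the third condition fails, then $X(\theta\rho)\le C(a_1\rho+a_2\rho^2)$. For $\rho_j=\theta^j\eta R\ge1/\eta$ it follows that

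$$
X(\rho_{j+1})\le\tfrac12X(\rho_j)+C\theta^jZ,
$$

and hence $X(\rho_j)\le C2^{-j}Z$. The remaining radii cost only a constant factor. With $\theta^\nu=1/2$ we obtain $X(\rho)\le C(\rho/R)^\nu Z$ for $1\le\rho\le R/2$.

Summing over dyadic radii shows that $u_k$ is within $C(\rho/R)^\nu Z$ of the mean of $u$ over the cube of radius $\rho$ about $k$. For $\rho=|k-l|\le R/4$, the cubes about $k$ and $l$ both lie in the cube of radius $2\rho$ about $k$. Their means thus differ by at most $CX(2\rho)$. For larger $|k-l|$ the assertion is trivial. ∎

We now return to $\mathcal K$. Let $\mathcal H_R(\Theta)$ be the set of positive $u\in\mathbb R^{\mathcal K}$ such that $u_k\le\Theta u_l$ whenever $|k-l|\le R$. The next lemma says that, for approximate solutions, such a bound improves itself.

**Lemma 6.** *There is a $\Theta>1$, depending only on $d$ and $\Lambda$, such that for each $\delta>0$ the following holds for all $\eta$ below a threshold that depends only on $d$, $\Lambda$ and $\delta$. Let $\mathcal E$ be $E$ or its transpose, let $1/\eta\le R\le\eta T$, and let $\kappa\ge0$. Suppose that $u\in\mathcal H_R(2\Theta)$ and that, for all $v$,*

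$$
|\mathcal E(v,u)-\kappa M(v,\mathbf 1)|\le\eta\sum_k\omega_k\Big\{(u_k+\kappa R^2)\Big(\frac{[v]_k}R+\frac{|v|_k}{R^2}\Big)+\frac{[u]_k|v|_k}R\Big\}. \tag{14}
$$

*Then $u\in\mathcal H_R(\Theta)$, and $[u]_k\le\delta u_k$ for all $k$.*

*Proof.* We first unfold the problem. Extend $u$ and $\omega$ to $\mathbb Z^d$ by composition with the folding map of $\mathcal K$, and put

$$
\tilde{\mathcal E}_x(v,w)=\sum_{\tau\in\mathcal G,\ k\in\mathcal K:\ \tau k=x}\mathcal E_k(v\circ\tau,w\circ\tau).
$$

Each sum has between $1$ and $2^dd!$ terms. The bound (8) for $E$ carries over to these forms, and so does (9) for the extended $u$. For finitely supported $v$, apply (14) to $v\circ\tau$ and sum over $\tau$. This gives (14) on $\mathbb Z^d$, with $C\eta$ in place of $\eta$ and $\sum_x\tilde\mu_xv_x$ in place of $M(v,\mathbf 1)$. Here $\tilde\mu_x$ is comparable to $\omega_x$.

Fix $\Theta$ and $\delta$, and suppose that there are counterexamples with $\eta\to0$. In each of them some index $l$ satisfies $[u]_l>\delta u_l$, or $u_k>\Theta u_l$ for some $k$ with $|k-l|\le R$. Translate $l$ to the origin, divide the forms by $\omega_0$, and scale $(u,\kappa)$ so that $u_0+\kappa R^2=1$.

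By (7), condition (11) holds on $\square_{8R}$ with a constant that does not depend on $\Theta$. Since $u\in\mathcal H_R(2\Theta)$, the functions $u$ are uniformly bounded on $\square_{9R}$. They are therefore solutions on $\square_{8R}$ with $a_1R\to0$, $a_3R\to0$ and $a_2R^2$ bounded.

By Lemmas 4 and 5, along a subsequence $\kappa R^2\to\bar\kappa$, and $u(\lfloor Rx\rfloor)$ converges uniformly on $[-3,3]^d$ to a continuous $U\ge0$. We may also assume that $\kappa R^2\tilde\mu_{\lfloor Rx\rfloor}$ converges weakly to some $f$. Passing to the limit in (14) gives

$$
-\operatorname{div}(\Gamma\nabla U)=f,\qquad \bar\kappa/C\le f\le C\bar\kappa .
$$

Let $\Omega'=[-1,1]^d$, and let $\psi\in C_c^\infty((-3,3)^d)$ equal one on $\Omega'$. Testing the equation with $\psi^2/(U+t)$ for $t>0$ gives

$$
\int\frac{f\psi^2}{U+t}\le\int\nabla\psi\cdot\Gamma\nabla\psi\le C .
$$

By the Cauchy–Schwarz inequality and the limit $t\downarrow0$, this implies $\bar\kappa\le C\int_{\Omega'}U$. Part 2 of Theorem 5 now yields

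$$
\max_{\Omega'}U+\bar\kappa\le C_0\min_{\Omega'}U,
$$

where $C_0\ge1$ depends only on $d$ and $\Lambda$. We choose $\Theta=2C_0$.

Since $U(0)+\bar\kappa=1$, we have $U(0)>0$. By uniform convergence, eventually $u_k\le\Theta u_0$ on $\square_R$ and $[u]_0\le\delta u_0$. This is a contradiction. ∎

## Appendix C: Proof of Theorem 2

*Proof of Lemma 2.* Take $\eta\le1/(3\Lambda)$ from Lemma 6 with $\delta=\delta_0$, and put $R=1/\eta$. Let $\mathcal T$ be the set of $t\in[0,1]$ for which some $\pi\in\mathcal H_R(2\Theta)$ satisfies $(E+tH)(\pi,\cdot)=0$. Since $E(\mathbf 1,\cdot)=0$, we have $0\in\mathcal T$. The vectors in $\mathcal H_R(2\Theta)$ whose entries sum to one form a compact set, so $\mathcal T$ is closed.

Let $t\in\mathcal T$, with corresponding vector $\pi$. By (8),

$$
|E(\pi,v)|\le|H(\pi,v)|\le CT^{-1}\sum_k\omega_k\pi_k[v]_k .
$$

For large $T$ this implies (14) for the transpose of $E$, with $\kappa=0$. Lemma 6 shows that $\pi\in\mathcal H_R(\Theta)$ and $[\pi]_k\le\delta_0\pi_k$.

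By (10), the right kernel of $E+tH$ consists of the constant vectors. The constants lie in the right kernel for every value of $t$. So for nearby values the rank is also $|\mathcal K|-1$, and the left kernel is a line that varies continuously. Since $\mathcal H_R(\Theta)$ lies in the interior of $\mathcal H_R(2\Theta)$, the set $\mathcal T$ is open in $[0,1]$.

Hence $1\in\mathcal T$, and the corresponding $\pi$ satisfies (4). ∎

*Proof of Theorem 2.* Take $\varepsilon\le\delta_0$ from Lemma 2. By Lemma 1, $\operatorname{diag}(\pi)A$ is n.d. for every $\gamma$. In particular $A$ is invertible. Theorem 1, applied to $\operatorname{diag}(\pi)^{1/2}w_t$, gives $w_t\to-A^{-1}b$ with probability 1. ∎

## Appendix D: Proof of Theorem 3

Fix $w$, and put $y=V-V_w$, $z=w^*-w$ and $a=m\|\nabla y\|_\infty$. Since $r=(I-\gamma P)V$, we have $-Az=\Phi^T\hat Q(I-\gamma P)y$. Thus $B(v,z)=L(v)$, where $L(v)$ is given by the formula for $B$ with $y$ in place of $f$. The proof of (8) gives

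$$
|L(v)|\le C\sum_k\omega_k\big\{a[v]_k+(\beta\|y\|_\infty+a/T)|v|_k\big\}. \tag{15}
$$

Take $\eta\le1/(3\Lambda)$ from Lemma 6 with $\delta=1$. Let $R=\eta'\min\{T,\beta^{-1/2}\}$ for a small constant $\eta'\le\eta$. We show that

$$
\|z\|_\infty\le C\Big(\|y\|_\infty+\frac a{\beta R}\Big). \tag{16}
$$

This proves the theorem. Indeed, $\|V_{w^*}-V\|_\infty\le\|z\|_\infty+\|y\|_\infty$, and $\beta=m^2/h$ gives

$$
\frac{a}{\beta R}=\frac1{\eta'}\max\Big\{\frac h\ell,\sqrt h\Big\}\|\nabla y\|_\infty .
$$

*Case $R\ge1/\eta$.* Let $t_0=C_1(\|y\|_\infty+a/(\beta R))$ for a large constant $C_1$. For $t>t_0$ put $u=t\mathbf 1-z$ and $\kappa=\beta t$. Then

$$
E(v,u)-\kappa M(v,\mathbf 1)=-H(v,u)-\beta M(v,u)-L(v). \tag{17}
$$

Suppose that $u\in\mathcal H_R(2\Theta)$. We have $1/T\le\eta'/R$ and $\beta\le(\eta'/R)^2$. So by (8) and (15), the right side of (17) satisfies the bound in (14) if $\eta'$ is small and $C_1$ is large. Lemma 6 then gives $u\in\mathcal H_R(\Theta)$.

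The set of $t>t_0$ with $u\in\mathcal H_R(2\Theta)$ is therefore open, and it contains all large $t$. It is also closed in $(t_0,\infty)$. To see this, note that a limit of vectors in $\mathcal H_R(2\Theta)$ either lies in that set or is zero. If $u=0$, then (17) gives $\kappa M(\mathbf 1,\mathbf 1)=L(\mathbf 1)$, which contradicts (15) for large $C_1$.

Hence $t\mathbf 1-z$ is positive for all $t>t_0$. The same argument applies to $-z$, and (16) follows.

*Case $R<1/\eta$.* We may assume that $T\ge1/(\eta\eta')$, so that $\beta>(\eta\eta')^2$. Fix $l\in\mathcal K$, and let $\psi_k=e^{-s|k-l|}$ for a small constant $s>0$. Put $\Sigma=\sum_k\psi_k\omega_k|z|_k^2$. By (8), (9) and $E_k(z,z)\ge0$,

$$
B(\psi z,z)\ge\Big(\frac\beta C-C\big(s+s\beta+T^{-1}\big)\Big)\Sigma\ge\frac\beta{2C}\Sigma,
$$

provided that $s$ and $1/T$ are small enough. By (15),

$$
|L(\psi z)|\le C\big(a+\beta\|y\|_\infty\big)\sum_k\psi_k\omega_k|z|_k .
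$$

The Cauchy–Schwarz inequality now gives

$$
\omega_lz_l^2\le\Sigma\le C\big(\|y\|_\infty+a/\beta\big)^2\sum_k\psi_k\omega_k .
$$

Iterating (7) shows that $\omega_k\le C^{1+|k-l|/T}\omega_l$. For large $T$ the last sum is thus at most $C\omega_l$. As $R<1/\eta$, this proves (16). ∎

## Appendix E: Proof of Theorem 4

We split $-A$ into contributions from the cells between consecutive knots. Number the states of one cell $0,\dots,n$, with $n\le m$, and write $\pi_{ij}=\hat q_ip_{ij}$. The edges of this cell contribute

$$
\sum_{s=0}^{n-1}(\pi_{s+1,s}\,g_{s+1}-\pi_{s,s+1}\,g_s)(f_{s+1}-f_s)
$$

to $g^T\hat Q(I-P)f$. The two active features are $1-s/n$ and $s/n$. In this basis the cell contributes to $-A$ the matrix

$$
B=(1-\gamma)M+\gamma\begin{pmatrix}y&-y\\-x&x\end{pmatrix},
$$

where

$$
\begin{aligned}
x&=n^{-2}\sum_{s=0}^{n-1}\big((s+1)\pi_{s+1,s}-s\,\pi_{s,s+1}\big),\\
y&=n^{-2}\sum_{s=0}^{n-1}\big((n-s)\pi_{s,s+1}-(n-s-1)\pi_{s+1,s}\big).
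\end{aligned}
$$

Here $M$ is the Gram matrix of the two features under $\hat q$, with the mass of each interior knot shared equally between its two cells. It is positive definite and has nonnegative entries.

*Convergence.* By (5), $s+1\ge cs$ for $s\le m-1$. So by (2) all terms of $x$ are nonnegative, and the term with $s=0$ is positive. Hence $x>0$, and by symmetry $y>0$. It follows that $B$ has a positive diagonal and that

$$
\det B=(1-\gamma)^2\det M+\gamma(1-\gamma)\big(x(M_{11}+M_{12})+y(M_{22}+M_{12})\big)>0 .
$$

There is therefore a $t>0$ with $(B_{12}+tB_{21})^2<4tB_{11}B_{22}$. If both off-diagonal entries are nonzero, take $t=|B_{12}/B_{21}|$. If $B_{12}=0$ take $t$ small, and if $B_{21}=0$ take $t$ large. For this $t$, the matrix $-\operatorname{diag}(1,t)B$ is n.d.

Let $t_j$ be the number obtained for the $j$th cell, and put

$$
D=\operatorname{diag}(1,\ t_1,\ t_1t_2,\ \dots,\ t_1\cdots t_J).
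$$

Then $w^TDAw$ is a sum of n.d. forms in the pairs $(w_{j-1},w_j)$. Hence $DA$ is n.d., and Theorem 1 gives convergence.

*Instability.* Take knots $0,m,2m$, and let the perturbed chain be a symmetric lazy walk, so that $\hat q$ is uniform. Let $P$ be invariant under $i\mapsto2m-i$. By this symmetry $(-1,0,1)^T$ is an eigenvector of $A$. Its eigenvalue is $-(1-\gamma)M_{22}-\gamma x$, computed in the right cell. This is positive for $\gamma$ close to one whenever $x<0$.

On the two outermost edges, let $P$ move outward with probability $1/2$ and inward with probability $1/(2c)$. On every other edge use a probability $\eta\le1/2$ in each direction, and put the remaining probability on self-loops. Then (2) holds, and $x$ is a positive multiple of

$$
(m-1)\eta+\frac{1-(c-1)(m-1)}{2c}.
$$

If (5) fails, this is negative for small $\eta$. ∎

For the example in Remark 1, keep these knots and this perturbed chain, and let $c=1+1/\ell$. On every edge, let $P$ move outward with probability $c/4$ and inward with probability $1/4$. Then (C1)–(C3) and (F1)–(F3) hold with an absolute constant $\Lambda$. Now $x$ is a positive multiple of

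$$
\sum_{s=0}^{m-1}(s+1-cs)=m\Big(1-\frac{m-1}{2\ell}\Big),
$$

which is negative for $m>2\ell+1$.
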